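# On the order of the moments needed for blind separation of normalized abundances

Claude

*Autonomous unpublished manuscript*

## Abstract

No fixed order of moments is enough to separate all non-Gaussian independent sources. We ask whether this changes when independent variables are divided by their sum, as in the model of material abundances that Caiafa used to illustrate the *linear conditional expectation (LCE)* law. We consider noiseless mixtures of $P\ge3$ affinely independent spectra. The abundances are obtained by normalizing independent, positive, non-constant variables with proportional log-Laplace transforms, whose distributions are otherwise arbitrary and unknown. It is shown that the moments up to order six determine the sources in every such model if and only if $P\ge9$. For every $P$ there are models in which the moments up to order five do not. The obstruction at $P=8$ comes from the reflection group $E_7$. For identically distributed variables and $P\ge9$, we also construct a single objective function, with no parameter or sign to be chosen, whose local maxima are exactly the sources.

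**Keywords:** Dependent component analysis (DCA), Blind source separation (BSS), Spectral unmixing, Higher order moments, Objective functions

## Introduction

In blind spectral unmixing, the measurements at a pixel are modeled as

$$\mathbf x=\mathbf A\mathbf U,\tag{1}$$

where the columns of the unknown matrix $\mathbf A$ are the spectra of $P$ materials and $\mathbf U$ contains their abundances. Abundances add up to one, so they are dependent. A simple way to generate them [1,2] is to take independent positive variables $N_1,\dots,N_P$ and set

$$U_i=N_i/N,\qquad N=N_1+\dots+N_P.\tag{2}$$

Caiafa [1] showed that sources obeying the LCE law are stationary points of many objective functions, including the absolute moments of order $\beta$. He observed that the fourth moment can be useless for model (2), and that the sources may be maxima for one order and minima for another. The choice of the order was left open.

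This suggests a question: *is there one order of moments that works for every distribution of the $N_i$?* In independent component analysis (ICA) [3] the answer is no, because a non-Gaussian source can share any finite number of moments with a Gaussian one.

We show that normalization changes the answer. It inserts into the sixth moment a coefficient that is the integral of a square, and no non-constant distribution can make it vanish. For the class defined below, this coefficient guarantees separation exactly when there are at least nine materials.

We first compute the moments of the mixtures. We then treat identically distributed variables, followed by the general case and the counterexamples. Particular cases and an algorithm come next, and two computations are left to the appendices.

### Notation and assumptions

Throughout, $P\ge3$, the columns of $\mathbf A$ are affinely independent, and the $N_i$ are independent, strictly positive and non-constant. We assume that

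$$\log E[e^{-tN_i}]=w_i\,\psi(t),\qquad t\ge0,\tag{3}$$

for an unknown function $\psi$ and unknown *weights* $w_i>0$, with sum $w$. No density or finite moment is required of the $N_i$. Identically distributed variables correspond to $w_i=1$. Dirichlet abundances satisfy (3), and so do sums of different numbers of independent copies of one variable.

The *source* $S_i$ is $U_i$ normalized to zero mean and unit variance. It is an affine function of $\mathbf x$ on the affine hull of the data. We say that *order $d$ is sufficient* for a class of models if any two of them whose mixtures have the same moments up to order $d$ have the same such functions, up to permutation and sign.

We denote by $\mathbf Y\in\mathbb R^n$, $n=P-1$, the centered and whitened mixtures.

### A motivation for this work: the LCE law for abundances

The LCE law says that $E[U_i|U_j]$ is affine in $U_j$. If $U_j$ can be arbitrarily close to one, the bound $0\le U_i\le1-U_j$ forces the form

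$$E[U_i|U_j]=c_{ij}(1-U_j),\qquad i\ne j.\tag{4}$$

Condition (3) is essentially equivalent to this law.

**Lemma 1.** *Condition (3) implies (4). Conversely, if $P\ge3$ independent positive variables have finite moments of some positive order and satisfy (4), then they satisfy (3).*

*Proof.* Let $R=N-N_j$. By uniqueness of Laplace transforms, $E[N_i|R]=cR$ holds if and only if $E[N_ie^{-tR}]=cE[Re^{-tR}]$ for all $t>0$. By independence, this is equivalent to
$$\log E[e^{-tN_i}]=c\log E[e^{-tR}].$$
Under (3), it holds with $c=w_i/(w-w_j)$, and conditioning on $(R,N_j)$ gives (4).

Conversely, (4) says that $E[N_i/R\,|\,N_j/R]=c_{ij}$. Hence
$$E[N_j^{\mathrm i\xi}]\;E[(N_i/R-c_{ij})R^{-\mathrm i\xi}]=0,\qquad\xi\in\mathbb R.$$
The first factor is the continuous boundary value of a non-zero function analytic in a strip, so it vanishes on no interval. The second factor therefore vanishes identically, which gives $E[N_i|R]=c_{ij}R$. Thus the log-Laplace transforms with $i\neq j$ are proportional. Since $j$ is arbitrary and $P\ge3$, all of them are. □

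### Relationship with previous works and new contributions

Third moments separate uniform abundances [4] and Dirichlet abundances [5]. The closest result is due to Arabshahi and Anandkumar [6], who showed that order three is enough under (3) when the $N_i$ are *infinitely divisible*. That hypothesis excludes all bounded non-constant variables, including the uniform ones simulated in [1]. The Laplace integral used in Lemma 2 is a standard tool for normalized variables [6,7].

Nguyen and Ho [8] recently found the exact order needed for Dirichlet abundances without any rank condition. Geometric methods avoid distributional models but need sufficiently pure pixels [9]. For uncorrelated dependent sources, cumulants give identifiability under genericity conditions [10,11].

Our results require neither infinite divisibility, purity nor genericity:

1. For identically distributed $N_i$ and $P\ge9$, one explicit objective function is always valid (Theorem 1).
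2. For arbitrary weights and $P\ge9$, order six is sufficient (Theorem 2).
3. Neither the order six nor the number nine can be lowered in that statement (Theorem 3).
4. For identically distributed $N_i$, order six fails exactly when $P\in\{3,4,5,8\}$ (Theorem 4).

## Detection of sources from the moments of the mixtures

We equip $\mathbb R^P$ with the inner product $\langle a,z\rangle=\sum_iw_ia_iz_i$ and define

$$p_k(z)=\sum_iw_iz_i^k,\qquad V=\{z:p_1(z)=0\}.$$

Let $\kappa_j=(-1)^j\psi^{(j)}$. For indices $j_1,\dots,j_r\ge2$ with sum $k$, put

$$M_{j_1\dots j_r}=\frac1{(k-1)!}\int_0^\infty t^{k-1}e^{w\psi(t)}\kappa_{j_1}(t)\cdots\kappa_{j_r}(t)\,dt.\tag{5}$$

**Lemma 2.** *For $z\in V$, the moments $\mu_k(z)=E[(\sum_iz_iU_i)^k]$ are*

$$\begin{aligned}
\mu_1&=0,\qquad \mu_2=M_2p_2,\qquad\mu_3=M_3p_3,\\
\mu_4&=M_4p_4+3M_{22}p_2^2,\qquad \mu_5=M_5p_5+10M_{32}p_3p_2,\\
\mu_6&=M_6p_6+15M_{42}p_4p_2+10M_{33}p_3^2+15M_{222}p_2^3.
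\end{aligned}\tag{6}$$

*Moreover, $M_2>0$ and $M_{33}>0$.*

*Proof.* Let $E_t$ denote expectation under the probability with density $e^{-tN-w\psi(t)}$. Since $(k-1)!\,N^{-k}=\int_0^\infty t^{k-1}e^{-tN}dt$, we have

$$\mu_k(z)=\frac1{(k-1)!}\int_0^\infty t^{k-1}e^{w\psi(t)}E_t\Big[\Big(\sum_iz_iN_i\Big)^k\Big]dt.$$

Under $E_t$, the $N_i$ are independent with cumulants $w_i\kappa_j(t)$. So $\sum_i z_iN_i$ has cumulants $\kappa_j(t)p_j(z)$, the first of which is zero. Writing its moments in terms of cumulants gives (6).

The integrals (5) converge absolutely. Indeed, Hölder's inequality gives $|\kappa_{j_1}\cdots\kappa_{j_r}|\le C\,E_t[N_1^k]$, and the corresponding integral of $E_t[N_1^k]$ equals $E[U_1^k]\le1$.

The $N_i$ are non-constant, so $\psi''=\kappa_2>0$ and $M_2>0$. If $M_{33}=0$, then $\psi'''\equiv0$. In that case $\psi$ is a strictly convex quadratic polynomial on $(0,\infty)$, which contradicts $\psi\le0$. □

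The zero-mean affine functions of $\mathbf x$ are exactly the variables $\sum_i z_iU_i$ with $z\in V$. Since $\mu_2=M_2p_2$, the whitened space is isometric to $V$ up to a constant factor, and we identify the two. The source $S_i$ corresponds to the direction of

$$v_i=\frac{e_i}{w_i}-\frac{\mathbf 1}{w},\qquad\text{with}\quad\langle v_i,z\rangle=z_i\ \ (z\in V),\qquad\langle v_i,v_j\rangle=\frac{\delta_{ij}}{w_i}-\frac1w.\tag{7}$$

The only fact about the sixth moment that our positive results use is

$$\mu_6=\alpha p_6+\beta p_4p_2+\gamma p_3^2+\delta p_2^3,\qquad\gamma\ne0.\tag{8}$$

## Identically distributed case

In this section $w_i=1$. Every symmetric polynomial on $V$ is then a polynomial in $p_2,\dots,p_P$, and these are algebraically independent.

We recall some standard facts on polynomials in a Euclidean space [12, Ch. 5]. For the inner product $[f,g]=(f(\partial)g)(0)$, the directional derivative $\partial_u$ is adjoint to multiplication by $\langle u,z\rangle$. Every homogeneous polynomial is the orthogonal sum of a harmonic polynomial and a multiple of $|z|^2$.

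Let $H$ be the harmonic part of the sixth moment. With $y=\langle z,\mathbf Y\rangle$ and $q=|z|^2|\mathbf Y|^2$, it is computed from the data as

$$H(z)=E\Big[y^6-\frac{15\,qy^4}{n+8}+\frac{45\,q^2y^2}{(n+8)(n+6)}-\frac{15\,q^3}{(n+8)(n+6)(n+4)}\Big].\tag{9}$$

Our objective function is

$$J(u)=[\partial_u^2H,\partial_u^2H],\qquad|u|=1.\tag{10}$$

Up to a constant, $J(u)$ is obtained by contracting the tensor of $H$ twice with $u$ and summing the squares of the remaining entries. Like the JADE criterion in ICA [13], it uses joint moments of the mixtures, and not only the distribution of one projection.

We will reduce $J$ to $p_4$, whose critical points are described next. The analogous statement for the local maxima of $p_3$ is in [4].

**Lemma 3.** *Let $P\ge4$. On the unit sphere of $V$, the points $\pm v_i/|v_i|$ are non-degenerate global maxima of $p_4$. At every other critical point, the Hessian has a positive eigenvalue.*

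*Proof.* By the Lagrange conditions, the coordinates of a critical point $z$ are roots of a cubic $f(s)=s^3-\lambda s-\nu$. The Hessian is $4\sum_if'(z_i)h_i^2$, for $h\in V$ orthogonal to $z$. If $z_i=z_j$ with $i\ne j$ and $f'(z_i)>0$, then $h=e_i-e_j$ is a positive direction.

Suppose that $z$ takes three values. They sum to zero, and $f'>0$ at the two extreme ones, so we may assume that each extreme value occurs once. The middle value $s$ then satisfies $(P-3)s=\sum_i z_i=0$. After reordering, $z=(e_1-e_2)/\sqrt2$ and $\lambda=1/2$. The direction $h=(P-2,P-2,-2,\dots,-2)$ gives
$$\sum_i f'(z_i)h_i^2=2(P-2)(P-3)>0.$$

Suppose that $z$ takes two values $s\ne s'$. Then $f'(s)+f'(s')=(s-s')^2>0$, so there is a positive direction if both are repeated. Otherwise $z=\pm v_i/|v_i|$. Here tangent vectors have $h_i=0$, and the repeated value satisfies $f'(s)=-P(P-3)s^2<0$. These points are thus the only local maxima, and they all have the same value. □

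**Theorem 1.** *A valid objective function (identically distributed case): Let $P\ge9$ and let the $N_i$ have any common non-constant distribution on $(0,\infty)$. Then $u$ is a local maximum of $J$ on the unit sphere if and only if $\langle u,\mathbf Y\rangle=\pm S_i$ for some $i$. These maxima are global and non-degenerate, and the Hessian has a positive eigenvalue at every other critical point.*

*Proof.* The polynomial $H$ is symmetric, and it is non-zero by (8). Hence $J$ is a symmetric quartic:
$$J=c_1p_4+c_2p_2^2.$$
By Lemma 3, it suffices to prove $c_1>0$. By the same lemma, this holds if $J(v_1/|v_1|)$ exceeds the average of $J$ over the sphere.

In orthonormal coordinates, the fourth moments of the sphere and Euler's identity give this average as
$$\frac{[\Delta H,\Delta H]+2\sum_{j,k}[\partial_j\partial_kH,\partial_j\partial_kH]}{n(n+2)}=\frac{60\,[H,H]}{P^2-1}.$$

Now define the self-adjoint operator $L=\sum_iz_i^2\partial_{v_i}^2$. By (7), $\sum_iJ(v_i)=[H,LH]$ and $|v_i|^2=(P-1)/P$. Therefore
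$$J(v_1/|v_1|)=\frac{P}{(P-1)^2}[H,LH].$$
It remains to prove that

$$[H,LH]>\tau\,[H,H],\qquad\tau=\frac{60(P-1)}{P(P+1)}.\tag{11}$$

The symmetric harmonic polynomials of degree six form a plane, with the coefficients of $p_6$ and $p_3^2$ as coordinates. The operator $L$ followed by harmonic projection is self-adjoint on this plane. Its matrix, derived in Appendix 1, is

$$(m_{jk})=\begin{pmatrix}\dfrac{30(P^2-3P-6)}{P(P+7)}&\dfrac{18(P-1)}{P+7}\\[3mm]\dfrac{240(P-1)}{P^2(P+7)}&\dfrac{12(P^2+5P-2)}{P(P+7)}\end{pmatrix}.\tag{12}$$

For $P\ge9$, the diagonal entries increase with $P$, while $m_{12}m_{21}$ and $\tau$ decrease. Their values at $P=9$ give
$$m_{11}-\tau\ge\tfrac{14}3,\qquad m_{22}-\tau\ge5,\qquad m_{12}m_{21}\le\tfrac{40}3.$$
So $(m_{jk})-\tau I$ has positive trace and determinant at least $10$. Its eigenvalues are real, hence positive, and (11) follows. □

## Relaxing equal weights

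With unequal weights there is no permutation symmetry, and we detect differences of sources instead. We call $a\in V\setminus\{0\}$ a *mirror direction* if

$$E[\langle a,\mathbf Y\rangle\langle z,\mathbf Y\rangle^5]=0\quad\text{for every }z\perp a.\tag{13}$$

**Lemma 4.** *Let $P\ge9$. Every $v_i-v_j$ with $i\neq j$ is a mirror direction. Every mirror direction is parallel to some $v_i-v_j$ or to some $v_i$.*

*Proof.* Put $r_k(z)=\sum_iw_ia_iz_i^k$. Condition (13) says that $\partial_a\mu_6$ vanishes where $r_1=0$. By (8), this reads

$$3\alpha r_5+2\beta p_2r_3+3\gamma p_3r_2=0\quad\text{whenever }p_1=r_1=0.\tag{14}$$

For $a=v_i-v_j$ we have $r_k=z_i^k-z_j^k$, so (14) holds.

Conversely, assume (14). For a set of indices $I$, let $X_I$ be the space of vectors supported in $I$ and orthogonal to $\mathbf 1$ and $a$. Its orthogonal complement in $\mathbb R^I$ is spanned by the restrictions of $\mathbf 1$ and $a$, so $\dim X_I\ge|I|-2$. Below, products of vectors are taken coordinatewise. Fix a set $Q$ of four indices and let $I$ be its complement, so that $|I|\ge5$.

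*Step 1: there is $b\in X_I$ with $p_3(b)\ne0$.* Otherwise, by polarization, every product of two vectors of $X_I$ is orthogonal to $X_I$. These products then span a space of dimension at most two. But multiplication by a vector of $X_I$ with maximal support is injective on $X_I$, and $\dim X_I\ge3$.

*Step 2: $r_2$ is proportional to $p_2$ on $X_Q$.* For $c\in X_Q$, substitute $z=sb+tc$ in (14). Since $b$ and $c$ have disjoint supports, the coefficient of $s^3t^2$ gives
$$2\beta r_3(b)p_2(c)+3\gamma p_3(b)r_2(c)=0.$$
As $\gamma p_3(b)\ne0$, there is a constant $\rho$ with $r_2=\rho p_2$ on $X_Q$.

*Step 3: the form of $a$ on $Q$.* Let $d$ be the restriction of $a-\rho\mathbf 1$ to $Q$. By polarization, $dc$ is orthogonal to $X_Q$ for every $c\in X_Q$, so $dc\in\operatorname{span}(\mathbf 1,d)$ in $\mathbb R^Q$.

If $d$ had no zero entry, then $X_Q\subseteq\operatorname{span}(1/d,\mathbf 1)$. Comparing dimensions would give $\mathbf 1\in X_Q$, which is impossible. So $d$ has a zero entry. Consequently $dc$ is a multiple of $d$, that is, $c$ is constant on the support of $d$.

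If this support has size $k\ge1$, the vectors of $\mathbb R^Q$ that are constant on it and orthogonal to $\mathbf 1$ form a space of dimension $4-k$. That space contains $X_Q$, so $k\le2$. If $k=2$, the two spaces coincide. Then $X_Q$ contains a vector equal to one on the support of $d$, and its orthogonality to $d$ gives

$$\sum_{i\in Q}w_i(a_i-\rho)=0.\tag{15}$$

In particular, the two non-zero entries of $d$ have opposite signs.

*Step 4: conclusion.* By Step 3, exactly one value is repeated among any four coordinates of $a$. So $a$ takes at most three values, and only one of them is repeated. Thus $a$ is constant outside one or two positions. With one exceptional position $i$, the condition $a\in V$ gives $a\parallel v_i$. With two exceptional positions $i,j$, apply (15) to a set $Q$ containing both. Together with $a\in V$, this shows that the repeated value is zero, and so $a\parallel v_i-v_j$. □

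**Theorem 2.** *Sufficiency of order six (general case): If $P\ge9$, order six is sufficient for the class of all models (1)–(3), with $\psi$ and the weights unknown.*

*Proof.* Consider two models with the same moments up to order six. They have the same whitened space and the same mirror directions. Let $v_i$ and $v'_i$ be their vectors (7) in this space, and put $v_0=0$.

Regard the vectors $v_i-v_j$, $0\le i<j\le P$, as the edges of a complete graph. By (7), two distinct edges are orthogonal if and only if they are disjoint. The same holds for the edges $v_i'-v_j'$, $1\le i<j\le P$.

By Lemma 4, each edge $v'_i-v'_j$ is parallel to an edge of the first graph. This correspondence is injective and preserves both disjointness and intersection. The $P-1\ge4$ edges at $v'_i$ are sent to pairwise intersecting edges, which must have a common vertex $\pi(i)$. The map $\pi$ is injective, because for $i\ne j$ some edge at $v_i'$ is disjoint from some edge at $v_j'$. Hence
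$$v'_i-v'_j\parallel v_{\pi(i)}-v_{\pi(j)}.$$

Triangles with parallel sides are similar. By (7), every triangle $v_i'v_j'v_k'$ is acute, while every triangle $v_0v_iv_j$ is obtuse. Therefore $\pi$ omits $0$ and is a permutation of $\{1,\dots,P\}$.

Finally, $v'_i$ is orthogonal to $v'_j-v'_k$ for all $j,k\ne i$. Its coordinates in the first model are thus equal outside position $\pi(i)$, which means that $v_i'\parallel v_{\pi(i)}$. □

Distinct sources are negatively correlated, so their signs are determined up to one common sign. Their correlations then determine the mean abundances $w_i/w$ through (7).

## Detailed analysis of lower orders and fewer materials

Although $M_{33}$ cannot vanish, the other informative coefficients in (6) can be adjusted. The following lemma is proved in Appendix 2.

**Lemma 5.** *Given $P\ge3$ and real numbers $\xi_1,\xi_2$, there is a smooth density supported in $[1/2,3/2]$ such that, when all the $N_i$ have this density and $w_i=1$,*
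$$M_3=M_4=M_5=M_{32}=0,\qquad M_6=\xi_1M_{33},\qquad M_{42}=\xi_2M_{33}.$$

**Theorem 3.** *Sharpness: (a) For every $P\ge3$, order five is not sufficient, even for identically distributed $N_i$. (b) For $3\le P\le8$, order six is not sufficient for the class (1)–(3).*

*Proof.* Suppose that an orthogonal map $O$ of $V$ preserves $\mu_1,\dots,\mu_d$, and that $Ov_1$ is parallel to no $v_j$. Write each row of $\mathbf A$ as $m_l\mathbf 1+a_l$ with $a_l\in V$, and replace it by $m_l\mathbf 1+Oa_l$. The new matrix has affinely independent columns, and the new mixtures have the same moments up to order $d$. However, the function that extracted $S_1$ now extracts the direction $Ov_1$, which is not a source. So order $d$ is not sufficient.

(a) For a density given by Lemma 5, the moments $\mu_1,\dots,\mu_5$ are preserved by every orthogonal map.

(b) First let $P=8$ and take $(\xi_1,\xi_2)=(-24,1)$. On $V$, the binomial formula gives
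$$\sum_{i<j}(z_i+z_j)^6=-24p_6+15p_4p_2+10p_3^2.$$
Hence

$$\mu_6=M_{33}\sum_{i<j}(z_i+z_j)^6+15M_{222}\,p_2^3.\tag{16}$$

Let $O$ be the reflection along $r=(1,1,1,1,-1,-1,-1,-1)$, that is,
$$Oz=z-\tfrac12(z_1+z_2+z_3+z_4)\,r.$$
If $i$ and $j$ lie in different halves, $O$ preserves $z_i+z_j$. If $\{i,j,k,l\}$ is one of the halves, it changes $z_i+z_j$ into $-(z_k+z_l)$. So $O$ preserves (16), as well as the lower moments. On the other hand,
$$Ov_1=\tfrac18(5,-3,-3,-3,1,1,1,1)$$
takes three values, whereas a source direction takes only two.

For $3\le P<8$, split the eight indices into $P$ groups refining $\{1\},\{2,3,4\},\{5,6,7,8\}$, and add the variables within each group. The result satisfies (3), with the group sizes as weights. Its space $V$ consists of the previous vectors that are constant on the groups. This space contains $r$ and $v_1$, so the same reflection applies. □

The reflection $O$ and the permutations of eight coordinates generate the Weyl group of type $E_7$ [14]. In this example, the first six moments have more symmetry than the model itself.

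**Theorem 4.** *For the class of models with identically distributed $N_i$, order six is sufficient if and only if $P\notin\{3,4,5,8\}$.*

*Proof.* The cases $P\ge8$ were settled above. For $P\le5$, Newton's identities give
$$p_6=\tfrac34p_4p_2+\tfrac13p_3^2-\tfrac18p_2^3\quad\text{on }V.$$
Taking $(\xi_1,\xi_2)=(-30,3/2)$ in Lemma 5 then makes all moments up to order six invariant under every orthogonal map.

Let $P=6$ or $7$, and take two models with the same moments up to order six. Their permutation groups are irreducible reflection groups of type $A_{P-1}$ in the whitened space. Together they generate a group $\Gamma$ preserving $\mu_6$.

An infinite irreducible group generated by orthogonal reflections is dense in the orthogonal group [15]. By (8) and the algebraic independence of $p_2,\dots,p_6$, the moment $\mu_6$ is not a multiple of $p_2^3$. So $\Gamma$ is finite.

The finite irreducible reflection groups of rank five or six have type $A$, $B$, $D$ or $E_6$ [14]. Among those of rank $P-1$, only $A_{P-1}$ has order divisible by $P!$, as one sees from the factor $9$ when $P=6$ and the factor $7$ when $P=7$. So both permutation groups equal $\Gamma$. The source directions are the lines contained in the largest number of reflecting hyperplanes $z_i=z_j$, so they coincide too. □

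## Some particular cases

(1) *Infinitely divisible variables.* If $\psi$ has Lévy measure $\Lambda$, then $\kappa_3(t)=\int s^3e^{-ts}\Lambda(ds)>0$, and so $M_3>0$. This explains why order three is enough in [4–6].

(2) *The fourth moment.* With equal weights, (6) and Lemma 3 show that $\mu_4$ is constant on the unit sphere if and only if $M_4=0$ or $P=3$, where $p_4=p_2^2/2$. The constancy reported in [1] thus holds for every distribution when $P=3$. For $P\ge4$ it depends on the distribution, and it fails for gamma variables.

(3) *Heterogeneous scenes.* Suppose that $\psi$ is drawn at random for each pixel, with fixed weights. The coefficients in (6) are then averaged, and the average of $M_{33}$ remains positive. So Theorems 1 and 2 remain valid.

(4) *General LCE abundances.* The representation (2) cannot be dropped. On a small ball around the center of the simplex, take a density proportional to $1+\epsilon h$, where $h$ is a symmetric homogeneous harmonic polynomial of degree larger than $d$. These abundances are exchangeable, so they satisfy (4). Their moments up to order $d$ are those of the ball, so no finite order is sufficient for this larger class.

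## A moment based algorithm for source separation

Theorem 1 leads to the following procedure. As in [4], random restarts take the place of deflation.

**Algorithm 1: DCA algorithm (identically distributed case, $P\ge9$)**

1. Center and whiten the $T$ observed pixels, keeping $P-1$ dimensions.
2. Estimate $H$ by replacing the expectation in (9) with the sample average.
3. Form the quartic $\hat J$ from (10).
4. Search for local maxima of $\hat J$ on the unit sphere from random starting points, until $P$ different lines are found.
5. Return the projections of the whitened data on these lines.

Steps 2 and 3 take $\mathcal O(TP^6+P^8)$ operations.

The abundances are bounded. So, for a fixed model and independent pixels, the coefficients of $\hat J$ have errors of order $T^{-1/2}$ in probability. Non-degenerate maxima persist under small perturbations. The other critical points form a compact set on which the Hessian has a positive eigenvalue, so no maximum can appear near them. Hence, with probability tending to one, $\hat J$ has exactly $2P$ local maxima, and their errors are of order $T^{-1/2}$ in probability.

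## Conclusions and discussion

For noiseless mixtures of at least nine affinely independent spectra with abundances satisfying (2) and (3), six is exactly the order of moments needed to guarantee separation. The sum-to-one normalization thus provides a guarantee that independent sources do not have. For identically distributed variables and $P\ge9$, the function (10) also removes the choices of order and of sign discussed in [1].

These results concern exact moments and large samples. The constants in the statistical error depend on the distribution, and $M_{33}/M_2^3$ can be very small for nearly Gaussian variables with small relative variance. We claim no sample size that works uniformly, and we report no experiments.

Two questions remain open. One is the smallest sufficient order, if any, for $P\le8$ in the general class. The other is whether an objective function as simple as (10), with no spurious maxima, exists for unequal weights.

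## Appendix 1

We derive (12). Write $D_i=\partial_{v_i}$. With $w_i=1$, the Laplacian of $V$ is $\Delta=\sum_iD_i^2$, and (7) gives

$$D_ip_k=k\Big(z_i^{k-1}-\frac{p_{k-1}}P\Big),\qquad D_i^2p_k=k(k-1)\Big[\Big(1-\frac2P\Big)z_i^{k-2}+\frac{p_{k-2}}{P^2}\Big],$$

where $p_0=P$ and $p_1=0$. The product rule gives the following values modulo multiples of $p_2$.

| $f$ | $\Delta f$ | $Lf$ |
|---|---|---|
| $p_6$ | $30(1-1/P)\,p_4$ | $30(1-2/P)\,p_6$ |
| $p_3^2$ | $18\,p_4$ | $18\,p_6+12(1-2/P)\,p_3^2$ |
| $p_4p_2$ | $(2P+14)\,p_4$ | $16\,p_6-(16/P)\,p_3^2$ |
| $p_2^3$ | $0$ | $0$ |

If $\alpha p_6+\beta p_4p_2+\gamma p_3^2+\delta p_2^3$ is harmonic, the middle column gives
$$\beta=-\frac{15(1-1/P)\alpha+9\gamma}{P+7}.$$
Harmonic projection does not change the coefficients of $p_6$ and $p_3^2$. By the last column, the operator sends $(\alpha,\gamma)$ to
$$\Big(30\big(1-\tfrac2P\big)\alpha+18\gamma+16\beta,\ \ 12\big(1-\tfrac2P\big)\gamma-\tfrac{16}P\beta\Big).$$
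Substituting $\beta$ gives (12).

## Appendix 2

We prove Lemma 5. A Gaussian variable would formally solve the equations, so we start from a bounded approximation to it and correct the error.

*A family of densities.* Fix a large integer $K\ge10$, to be specified later. There is a smooth, compactly supported density $f_0$, positive on $[-1,1]$, whose first $K$ moments are those of the standard Gaussian. To construct it, cut off the Gaussian density far from the origin. Then correct its moments with small multiples of fixed smooth functions supported in $[-1,1]$ and dual to the monomials of degree at most $K$.

The same corrections give densities $f_y$, polynomial in a small parameter $y=(y_0,\dots,y_6)$, whose first $K$ cumulants are
$$0,\ 1,\ y_0,\dots,y_6,\ 0,\dots,0.$$
Let $C_y$ be the cumulant generating function of $f_y$. Take $N_i=1+\epsilon Z_i$, where the $Z_i$ have density $f_y$ and $\epsilon>0$ is small enough that $N_i\in[1/2,3/2]$. Then

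$$\Phi_{j_1\dots j_r}(\epsilon,y):=\frac{(k-1)!}{\epsilon^k}M_{j_1\dots j_r}=\int_0^\infty t^{k-1}e^{-Pt+PC_y(-\epsilon t)}\prod_lC_y^{(j_l)}(-\epsilon t)\,dt.\tag{17}$$

We need a zero of
$$\Psi=(\Phi_3,\ \Phi_4,\ \Phi_5,\ \Phi_6-\xi_1\Phi_{33},\ \Phi_{32},\ \Phi_{42}-\xi_2\Phi_{33}).$$

The exponential in (17) is at most $e^{-Pt/2}$. The factors $C_y^{(j)}$ are cumulants of distributions on a fixed bounded interval. Also, the $y$-derivatives of $f_y$ are bounded by constant multiples of $f_y$. Hence the integrand and its first two $y$-derivatives are $\mathcal O(t^{k-1}e^{-Pt/2})$, uniformly in small $\epsilon$ and $y$. In particular, the range $t>1/\epsilon$ contributes exponentially small terms.

*Linearization.* For $|\zeta|\le1$,
$$C_0(\zeta)=\frac{\zeta^2}2+\mathcal O(|\zeta|^{K+1}),\qquad\partial_{y_m}C_y(\zeta)\big|_{y=0}=\frac{\zeta^{m+3}}{(m+3)!}+\mathcal O(|\zeta|^{K+1}).$$
These expansions can be differentiated six times. Each integral in $\Psi$ contains a derivative of order at least three, so $\Psi(\epsilon,0)=\mathcal O(\epsilon^{K-5})$.

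Put $W(t)=e^{-Pt+P\epsilon^2t^2/2}$ and $g_m(t)=(-\epsilon t)^m/m!$. At $y=0$, up to errors $\mathcal O(\epsilon^{K-5})$ and with integrals over $[0,1/\epsilon]$, integration by parts gives

$$\partial_{y_m}\Phi_j=\epsilon^{3-j}\!\int g_m\,(t^{j-1}W)^{(j-3)}\,dt\qquad(3\le j\le6),$$
$$\partial_{y_m}\Phi_{32}=\int g_m\,t^4W\,dt,\qquad\partial_{y_m}\Phi_{42}=\epsilon^{-1}\!\int g_m\,(t^5W)'\,dt,\qquad\partial_{y_m}\Phi_{33}=0.$$

The boundary terms vanish at $0$ and are exponentially small at $1/\epsilon$. Let $B(\epsilon)$ be the $6\times7$ matrix formed by these integrals, including their prefactors. It does not depend on $K$, and

$$\Psi(\epsilon,y)=B(\epsilon)y+\mathcal O(\epsilon^{K-5}+|y|^2).\tag{18}$$

*The matrix $B$ has full rank.* Set $s=Pt(1-\epsilon^2t)$ and $\sigma=P\epsilon^2t^2$. Then
$$tW'=-sW,\qquad t^2W''=(s^2+\sigma)W,\qquad t^3W'''=-(s^3+3s\sigma)W.$$
Up to non-zero constants and powers of $\epsilon$, the rows of $B$ are therefore the integrals of $g_m\,t^2W$ against the six polynomials
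$$1,\quad3-s,\quad12-8s+s^2+\sigma,\quad60-60s+15(s^2+\sigma)-s^3-3s\sigma,\quad\sigma,\quad\sigma(5-s).$$

They span the same space as $1,s,s^2,s^3,\sigma,s\sigma$, which are linearly independent for $\epsilon>0$. Indeed, in a linear relation, the coefficients of $t^6$, $t^0$ and $t^1$ eliminate $s^3$, $1$ and $s$. Evaluation at $t=\epsilon^{-2}$ eliminates $\sigma$. Finally, $s^2$ and $s\sigma$ are not proportional.

Thus $B=\Delta_1\Pi G\Delta_2$, where:

- $\Delta_1$ and $\Delta_2$ are diagonal, with entries that are non-zero constants times powers of $\epsilon$.
- $\Pi$ is the $6\times7$ coefficient matrix of the six polynomials. It is polynomial in $\epsilon$ and has rank six.
- $G=\big(\int_0^{1/\epsilon}t^{2+l+m}W\,dt\big)_{l,m=0}^6$ converges to a positive definite matrix as $\epsilon\to0$.

Some $6\times6$ minor of $\Pi$ is a non-zero polynomial in $\epsilon$. So $B$ has a right inverse $B^+$ of norm $\mathcal O(\epsilon^{-c})$, for an integer $c\ge2$ independent of $K$.

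*An exact solution.* Choose $K=2c+7$. For $\eta\in\mathbb R^6$ with $|\eta|\le\epsilon^{2c+1}$, equation (18) gives
$$\eta-\Psi(\epsilon,B^+\eta)=\mathcal O(\epsilon^{2c+2}).$$
For small $\epsilon$, the left side is therefore a continuous map of this ball into itself. By Brouwer's theorem it has a fixed point $\eta$. Then $y=B^+\eta$ satisfies $\Psi(\epsilon,y)=0$, which proves Lemma 5. □
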